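# Polyhedral systems with moving generators: limits of coderivatives, uniform stability, and Hilbert structure

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J52, 49K40, 90C31, 46C15.

*Key words and phrases.* Polyhedral sets, normal cone mappings, coderivatives, variational inequalities, exact Lipschitzian bound, strong regularity, coercivity.

## Abstract

We study how the second-order information carried by finitely many linear inequalities in a real Banach space behaves when their generating functionals and right-hand sides are perturbed. We compute the outer limit of the Fréchet coderivatives of the normal cone mappings in closed form, with no constraint qualification. We then consider canonically perturbed variational inequalities with a strictly differentiable base mapping and *linearly dependent* active generators. For these we characterize, by finitely many conditions at the reference point, the Lipschitz-like property holding uniformly over all nearby systems, and we compute its exact bound. This uniform property forces local uniqueness of solutions, and it forces the space to be isomorphic to a Hilbert space. In reflexive spaces, persistence of the Lipschitz-like property without a common modulus still gives strong regularity, but need not give Hilbert structure.

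## 1 Introduction

A polyhedron in a real Banach space $X$ is usually given by a list of inequalities,
$$\Theta(d):=\{x\in X\mid \langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},\qquad d=(a,b)\in (X^*)^m\times\mathbb R^m. \tag{1.1}$$
Its normal cone mapping $N_d(x):=N(x;\Theta(d))$ and a base mapping $f\colon X\to X^*$ define a variational inequality with the solution map
$$S_d(p):=\{x\in X\mid p\in f(x)+N_d(x)\},\qquad p\in X^*. \tag{1.2}$$

For a fixed system in a reflexive space, Henrion, Mordukhovich and Nam [5] computed the coderivative of $N_d$ and applied it to the Lipschitz-like (Aubin) property of solution maps. When the active generators $a_i$ are linearly independent, each nonempty coderivative value is the sum of a span and a cone of generators. Otherwise that sum is only an upper estimate. Coercivity of $\nabla f$ on the common kernel of the active generators appears in [5] among the sufficient conditions for stability. That paper also asks whether the Lipschitz-like property implies strong regularity in infinite dimensions, as it does in $\mathbb R^n$ by the theorem of Dontchev and Rockafellar [4].

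We ask what remains of this analysis *when the generators themselves are known only approximately*. For independent generators little changes, since an affine map close to the identity carries one polyhedron locally onto the other. A dependence, however, can be broken by an arbitrarily small tilt, and the tilt creates faces in new directions. We obtain three results.

1. The outer limit of the Fréchet coderivatives has a closed form (Theorem 3.2). Each nonempty value is either a sum of a span and a cone, as in the estimate of [5], or the whole set $\{v\mid\langle v,u\rangle\ge0\}$, where $u$ is the coderivative argument.

2. Let $f$ be strictly differentiable and the active generators dependent. Then $S_d$ is Lipschitz-like uniformly in $d$ if and only if $\nabla f$ is coercive on certain kernels and certain determinants are positive. In that case solutions are locally unique, and the exact bound is an explicit finite maximum (Theorem 4.6). Kernel coercivity thus becomes *necessary*, and $X$ must be isomorphic to a Hilbert space (Corollary 5.1).

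3. Under the same assumptions on $f$ and the generators, let $X$ be reflexive. If the Lipschitz-like property merely persists under small changes of the data, the problem is strongly regular (Theorem 5.2).

The closest earlier work on stability is the finite-dimensional theory of Kojima [8], Liu [9], and Klatte and Kummer [7] under the Mangasarian–Fromovitz condition, and the study of right-hand side perturbations by Lu and Robinson [10]. Mordukhovich and Nghia [12] treat moving sets in Hilbert spaces through local strong monotonicity. Remarks 3.4 and 5.7 give comparisons.

Section 2 introduces the index sets used throughout. Section 3 computes the limits of coderivatives, and Section 4 characterizes uniform stability. Section 5 contains consequences and examples.

Reflexivity is assumed only where stated. We write $\mathbb B$ for the closed unit ball and $L^\perp\subset X^*$ for the annihilator of a subspace $L$. The convex conic hull is denoted by $\operatorname{cone}$, with $\operatorname{cone}\emptyset=\operatorname{span}\emptyset=\{0\}$. For a bounded operator $A\colon X\to X^*$, the operator $A^*\colon X\to X^*$ is defined by $\langle A^*u,h\rangle=\langle Ah,u\rangle$.

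## 2 Basic Definitions and Preliminaries

By the Farkas lemma, $N_d(x)$ is the conic hull of the generators active at $x\in\Theta(d)$. It is empty for $x\notin\Theta(d)$. Given $x^*\in N_d(x)$ and $u\in X$, the *precoderivative*, or Fréchet coderivative, $\widehat D^*N_d(x,x^*)(u)$ consists of all $v\in X^*$ such that
$$\langle v,y-x\rangle-\langle y^*-x^*,u\rangle\le o\big(\|y-x\|+\|y^*-x^*\|\big)\quad\text{for }(y,y^*)\in\operatorname{gph}N_d. \tag{2.1}$$
The following description is [5, Proposition 3.2] in reflexive spaces; see also [13]. We include a proof valid in every Banach space.

**Lemma 2.1 (precoderivative for a fixed system).** *Let $x^*\in N_d(x)$, and let $B$ be the set of indices active at $x$. Then $v\in\widehat D^*N_d(x,x^*)(u)$ if and only if*
$$\langle a_i,u\rangle\ge0\ \ (i\in B),\qquad \langle x^*,u\rangle=0,\qquad v\in\operatorname{cone}\{a_i\mid i\in B\}+\mathbb Rx^*. \tag{2.2}$$

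**Proof.** Testing (2.1) at $(x,x^*+ta_i)$ and $(x,(1\pm t)x^*)$ as $t\downarrow0$ gives the first two conditions. Testing at $(x+th,x^*)$ gives $\langle v,h\rangle\le0$ whenever $\langle x^*,h\rangle=0$ and $\langle a_i,h\rangle\le0$ for $i\in B$. The Farkas lemma yields the third condition.

Conversely, let $(y,y^*)\in\operatorname{gph}N_d$ be close to $(x,x^*)$. The indices active at $y$ lie in $B$. The mapping $N_d$ has finitely many values, all closed, so $x^*\in N_d(y)$ and hence $\langle x^*,y-x\rangle=0$. Now (2.2) gives $\langle v,y-x\rangle\le0\le\langle y^*-x^*,u\rangle$. △

Fix reference data $\bar d=(\bar a,\bar b)$ and a pair $(\bar x,\bar x^*)\in\operatorname{gph}N_{\bar d}$. Let $I$ be the set of indices active at $\bar x$. We treat
$$\bar a_0:=-\bar x^*$$
as one more generator. For $Q\subset I$ put
$$L_Q:=\{u\in X\mid\langle\bar a_i,u\rangle=0,\ i\in Q\cup\{0\}\},\qquad 
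\Lambda_Q:=\Big\{\lambda\in\mathbb R^{Q\cup\{0\}}\ \Big|\ \sum_i\lambda_i\bar a_i=0\Big\},$$
and let $L:=L_I$. Thus $L_Q^\perp=\operatorname{span}\{\bar a_i\mid i\in Q\cup\{0\}\}$. Vectors in $\Lambda_Q$ are extended by zero when needed.

**Definition 2.2 (rigid and flexible index sets).** *A set $Q\subset I$ is* admissible *if $\Lambda_Q$ contains a nonzero nonnegative vector. An admissible set is* rigid *if $\dim\Lambda_Q=1$, and* flexible *if $\dim\Lambda_Q\ge2$.*

Admissible sets are those that carry a Fritz John multiplier. Admissibility and flexibility both pass to supersets. The set $I$ is admissible, and it is flexible exactly when $\{\bar a_i\mid i\in I\}$ is a linearly dependent family.

The *Slater condition* requires a point $\hat x$ with $\langle\bar a_i,\hat x\rangle<\bar b_i$ for $i=1,\dots,m$. Under it, $Q$ is admissible exactly when $\bar x^*\in\operatorname{cone}\{\bar a_i\mid i\in Q\}$, and such a set is rigid exactly when its generators are independent. We do not assume this condition unless we say so.

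**Lemma 2.3 (removing and adding indices).**

**(i)** *Every flexible set $Q$ contains an index $j$ such that $Q\setminus\{j\}$ is admissible and $L_{Q\setminus\{j\}}=L_Q$. Consequently $Q$ has a rigid subset with the same kernel.*

**(ii)** *Let $Q$ be rigid and $R\subset I\setminus Q$. Then $Q\cup R$ is rigid if and only if the restrictions $\bar a_i|_{L_Q}$, $i\in R$, are linearly independent. Consequently $Q$ can be enlarged, one index at a time and through rigid sets, until its kernel is $L$.*

**Proof.** For (i), take $0\ne\lambda\ge0$ in $\Lambda_Q$. Since $\dim\Lambda_Q\ge2$, there is $0\ne\gamma\in\Lambda_Q$ with $\sum_i\gamma_i=0$ and $\gamma_0\ge0$. Let $t\ge0$ be maximal with $\lambda+t\gamma\ge0$. This vector is nonzero, since its coordinate sum is that of $\lambda$. It vanishes at some $j\in Q$ with $\gamma_j<0$, so $Q\setminus\{j\}$ is admissible. The relation $\gamma$ expresses $\bar a_j$ through the remaining generators, so the kernel is unchanged.

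For (ii), observe that $\dim\Lambda_{Q\cup R}-\dim\Lambda_Q$ is the dimension of the space of linear relations among the restrictions. If $L_Q\ne L$, some $\bar a_j$ with $j\in I\setminus Q$ does not vanish on $L_Q$ and can be added. △

The next lemma replaces a constraint qualification in our limiting arguments.

**Lemma 2.4 (bounded coefficients).** *Let $Q$ be rigid, and let $\lambda\in\Lambda_Q$ and $j$ satisfy $\lambda_j\ne0$. Suppose that $a_i^k\to\bar a_i$ for $i\in I\cup\{0\}$, that $\{u_k\}\subset X$ and $\{v_k\}\subset X^*$ are bounded, and that $\langle\bar a_i,u_k\rangle$ has a nonzero limit for each $i\in I\setminus Q$. If*
$$v_k=\sum_{i\in I\cup\{0\}}\nu_i^ka_i^k,\qquad \nu_j^k=0,\qquad \nu_i^k\langle a_i^k,u_k\rangle\ge0\ \text{ for all }i, \tag{2.3}$$
*then $\{\nu^k\}$ is bounded.*

**Proof.** Each product in (2.3) is at most $\langle v_k,u_k\rangle$. This bounds $\nu_i^k$ for $i\in I\setminus Q$. Hence the part of the sum indexed by $(Q\cup\{0\})\setminus\{j\}$ is bounded. Its generators converge to a linearly independent family, because $\lambda$ spans $\Lambda_Q$ and $\lambda_j\neq0$. So its coefficients are bounded too. △

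We also use three classical results.

**Theorem 2.5 (known solvability results).**

**(i)** [2] *If all principal minors of $M\in\mathbb R^{n\times n}$ are positive, then the problem $0\le\lambda\perp M\lambda+q\ge0$ has a unique solution for each $q$, and this solution depends continuously on $q$.*

**(ii)** (Schauder's invariance of domain; see [3].) *Let $O$ be open in a Banach space $Y$. Let $C\colon O\to Y$ be continuous and map bounded sets to relatively compact sets. If $\mathrm{Id}+C$ is injective, its image is open.*

**(iii)** (Robinson [17].) *Let $K\subset\mathbb R^n$ be a polyhedral cone. If the bilinear form of a matrix $M$ has positive determinant on the span of every face of $K$, then $(M+N(\cdot;K))^{-1}$ is single-valued and Lipschitz continuous on $\mathbb R^n$.*

Here and below, the determinant of a form on the zero space is $1$.

## 3 Computing Limits of Coderivatives under Moving Generators

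For $u\in X$, let $\mathcal D(u)$ be the set of $v\in X^*$ for which there are norm-convergent sequences
$$(d_k,x_k,x_k^*)\to(\bar d,\bar x,\bar x^*),\quad (u_k,v_k)\to(u,v),\quad\text{with}\quad v_k\in\widehat D^*N_{d_k}(x_k,x_k^*)(u_k). \tag{3.1}$$
Define $\mathcal D_w(u)$ in the same way, with $u_k$ and $v_k$ converging only weakly. Following [5], put
$$I_0(u):=\{i\in I\mid\langle\bar a_i,u\rangle=0\},\qquad I_>(u):=\{i\in I\mid\langle\bar a_i,u\rangle>0\}.$$
We begin by constructing the perturbations that generate $\mathcal D$.

**Proposition 3.1 (precoderivatives produced by small perturbations).** *Let $P$ be admissible and $u\in L_P$. Assume one of the following:*

**(a)** $v\in L_P^\perp+\operatorname{cone}\{\bar a_i\mid i\in I_>(u)\}$;

**(b)** *$P$ is flexible and $\langle v,u\rangle\ge0$.*

*Then $v\in\widehat D^*N_d(\bar x,x^*)(u)$ for some $(d,x^*)$ arbitrarily close to $(\bar d,\bar x^*)$. Moreover, one such pair $(d,x^*)$ can be chosen to serve all $(u,v)\in L_P\times L_P^\perp$.*

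**Proof.** Fix $\varepsilon>0$ and $0\ne\lambda\ge0$ in $\Lambda_P$. If $\lambda_0>0$, put $a_i:=\bar a_i$ for $i\in P$. If $\lambda_0=0$, do the same except at one index $i$ with $\lambda_i>0$, where we put $a_i:=\bar a_i+\varepsilon\bar x^*$. In both cases
$$\bar x^*\in\operatorname{cone}\{a_i\mid i\in P\},\qquad \operatorname{span}\{a_i\mid i\in P\}=L_P^\perp.$$
The functional $x^*:=\bar x^*+\varepsilon\sum_{i\in P}a_i$ is a combination of these generators with strictly positive coefficients. Therefore
$$\operatorname{cone}\{a_i\mid i\in P\}+\mathbb Rx^*=L_P^\perp. \tag{3.2}$$
The remaining generators stay unchanged unless specified. Any set $B$ with $P\subset B\subset I$ becomes the active set at $\bar x$ if we take $b_i:=\langle a_i,\bar x\rangle$ for $i\in B$ and $b_i:=\bar b_i+\varepsilon$ otherwise.

In case (a), choose $B:=P\cup I_>(u)$ and apply Lemma 2.1. The choice $B:=P$ proves the last assertion.

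In case (b), take $j\in P$ from Lemma 2.3(i) and carry out the construction for $P\setminus\{j\}$. Put $a_j:=\bar a_j+\varepsilon v$ and $B:=P$. Then $\langle a_j,u\rangle=\varepsilon\langle v,u\rangle\ge0$, and
$$v=\varepsilon^{-1}a_j-\varepsilon^{-1}\bar a_j\in\operatorname{cone}\{a_j\}+L_{P\setminus\{j\}}^\perp.$$
Lemma 2.1 and (3.2) apply again. In all cases $(d,x^*)\to(\bar d,\bar x^*)$ as $\varepsilon\downarrow0$. △

**Theorem 3.2 (closed formula with no constraint qualification).** *If $\langle\bar x^*,u\rangle\ne0$ or $I_0(u)$ is not admissible, then $\mathcal D(u)=\mathcal D_w(u)=\emptyset$. Otherwise*
$$\mathcal D(u)=\begin{cases}\mathbb R\bar x^*+\operatorname{span}\{\bar a_i\mid i\in I_0(u)\}+\operatorname{cone}\{\bar a_i\mid i\in I_>(u)\}&\text{if }I_0(u)\text{ is rigid},\\[2pt] \{v\in X^*\mid\langle v,u\rangle\ge0\}&\text{if }I_0(u)\text{ is flexible}.\end{cases} \tag{3.3}$$
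*In the rigid case $\mathcal D_w(u)=\mathcal D(u)$.*

**Proof.** Proposition 3.1 with $P=I_0(u)$ gives the inclusion "$\supset$" in (3.3).

For the other assertions, take sequences as in (3.1), allowing weak convergence of $(u_k,v_k)$. Write $d_k=(a^k,b^k)$, $a_0^k:=-x_k^*$, and $Q:=I_0(u)$. For large $k$, the active set $B_k$ at $x_k$ lies in $I$. Normalizing a multiplier for $x_k^*$ gives $\lambda^k\ge0$, supported in $B_k\cup\{0\}$, with
$$\sum_i\lambda_i^k=1,\qquad\sum_i\lambda_i^ka_i^k=0.$$
By Lemma 2.1 we have $\langle a_0^k,u_k\rangle=0$ and $\langle a_i^k,u_k\rangle\ge0$ for $i\in B_k$. Hence
$$\lambda_i^k\langle a_i^k,u_k\rangle=0\quad\text{for all }i. \tag{3.4}$$
Along a subsequence $\lambda^k\to\lambda$. In the limit $\langle\bar x^*,u\rangle=0$ and $\lambda\in\Lambda_Q$, so $Q$ is admissible.

Lemma 2.1 also gives $v_k=\sum_i\nu_i^ka_i^k$, with $\nu^k$ supported in $B_k\cup\{0\}$ and $\nu_i^k\langle a_i^k,u_k\rangle\ge0$ for all $i$. Thus $\langle v_k,u_k\rangle\ge0$. Under norm convergence this settles the flexible case.

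Let $Q$ be rigid, and pick $j$ with $\lambda_j>0$. Replace $\nu^k$ by $\nu^k-(\nu_j^k/\lambda_j^k)\lambda^k$. By (3.4), the new coefficients satisfy (2.3). Lemma 2.4 lets us assume that $\nu^k\to\nu$, and then $v=\sum_i\nu_i\bar a_i$. The sign conditions give $\nu_i\ge0$ for $i\in I_>(u)$. If $\langle\bar a_i,u\rangle<0$, then $i\notin B_k$ for large $k$, so $\nu_i=0$. Hence $v$ lies in the first set in (3.3). △

For a fixed polyhedron in a reflexive space, weak and norm limits agree. This is the dual norm-stability of [5, Theorem 4.1]. It can fail once the generators move.

**Corollary 3.3 (loss of dual norm-stability).** *Let $X$ be reflexive and infinite-dimensional. If $\langle\bar x^*,u\rangle=0$ and $I_0(u)$ is flexible, then $\mathcal D_w(u)=X^*$. Consequently $\mathcal D_w=\mathcal D$ if and only if the active generators are linearly independent.*

**Proof.** Choose a weakly null sequence of unit vectors $e_k\in L$, and unit functionals $g_k$ with $\langle g_k,e_k\rangle=1$. We may assume that $g_k$ converges weakly to some $g$. Given $v\in X^*$, put
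$$u_k:=u+te_k,\qquad v_k:=v+t(g_k-g),$$
where $t^2>-\langle v,u\rangle$. Then $\langle v_k,u_k\rangle\to\langle v,u\rangle+t^2>0$. Proposition 3.1(b), applied to each $(u_k,v_k)$ with $k$ large, gives $v\in\mathcal D_w(u)$.

If the generators are dependent, any $0\ne u\in L$ therefore has $\mathcal D(u)\ne\mathcal D_w(u)$. If they are independent, no index set is flexible, and Theorem 3.2 gives equality. △

**Remark 3.4 (comparison with known formulas).** Under the Slater condition the term $\mathbb R\bar x^*$ in (3.3) is redundant. The first line is then the expression of [5, Theorems 4.5 and 4.6]. (The preprint interchanges "span" and "cone" in those two statements; its formula (4.36) has the order used here.) The second line is as large as monotonicity allows; compare Poliquin and Rockafellar [14, Theorem 2.1].

Coderivatives that treat the data as additional variables are different objects. In finite dimensions they were estimated for polyhedra by Qui [15] and studied for a single smooth constraint by Huyen, Yao and Yen [6].

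## 4 Uniform Robust Stability of Variational Inequalities

From now on $f$ is strictly differentiable at $\bar x$, with
$$A:=\nabla f(\bar x),\qquad \bar x^*=-f(\bar x).$$
Thus $\bar x\in S_{\bar d}(0)$. **Throughout this section the active generators $\{\bar a_i\mid i\in I\}$ are linearly dependent**, so $I$ is flexible.

**Definition 4.1 (uniform Lipschitz-like property).** *The family $S=\{S_d\}$ is* uniformly Lipschitz-like *with modulus $\ell>0$ if there are neighborhoods $U$ of $0$, $V$ of $\bar x$, and $W$ of $\bar d$ such that*
$$S_d(p)\cap V\subset S_d(p')+\ell\|p-p'\|\mathbb B\quad\text{for all }p,p'\in U,\ d\in W. \tag{4.1}$$
*The infimum of such moduli is denoted by $\operatorname{ulip}S$.*

The definition does not require uniqueness of solutions or continuity in $d$. For an admissible set $Q$, define
$$A_Q\colon L_Q\to L_Q^*,\quad A_Qu:=(Au)|_{L_Q},\qquad \mu_Q:=\inf\{\langle Au,u\rangle\mid u\in L_Q,\ \|u\|=1\}.$$
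If $L_Q=\{0\}$, then $\mu_Q=\infty$ and $\|A_Q^{-1}\|=0$. Functionals are restricted to $L_Q$ before $A_Q^{-1}$ is applied.

When $A_I$ is an isomorphism, we have
$$X=L\oplus E,\qquad E:=\{e\in X\mid Ae\in L^\perp\},\qquad\dim E<\infty. \tag{4.2}$$
Indeed, $x\mapsto A_I^{-1}(Ax)$ is a projection onto $L$ with kernel $E$. In this case let $\Delta_Q$ be the determinant of the form $\langle A\cdot,\cdot\rangle$ in a basis of $E_Q:=E\cap L_Q$. Its sign does not depend on the basis.

**Lemma 4.2 (reduction to finite determinants).** *Let $A_I$ be an isomorphism and let $Q$ be rigid. Then surjectivity of $A_Q$, invertibility of $A_Q$, and $\Delta_Q\ne0$ are equivalent. If they hold, $R\subset I\setminus Q$, and $Q\cup R$ is rigid, then*
$$\operatorname{sign}\det\big(\langle\bar a_i,A_Q^{-1}\bar a_j\rangle\big)_{i,j\in R}=\operatorname{sign}\big(\Delta_{Q\cup R}/\Delta_Q\big). \tag{4.3}$$

**Proof.** With respect to $L_Q=L\oplus E_Q$, the operator $A_Q$ is block triangular. Its diagonal blocks are $A_I$ and the square matrix $M$ of the form on $E_Q$. This proves the equivalences.

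Each $\bar a_j$ vanishes on $L$, so $A_Q^{-1}\bar a_j\in E_Q$. By Lemma 2.3(ii), we can choose coordinates on $E_Q$ that include the functionals $\bar a_i$, $i\in R$. The matrix in (4.3) is then a principal submatrix of $M^{-1}$. The complementary principal submatrix of $M$ represents the form on $E_{Q\cup R}$. Jacobi's identity for complementary minors gives (4.3). △

Our criterion consists of two conditions:

**(C1)** $\mu_Q>0$ for every flexible set $Q$;

**(C2)** $\Delta_Q>0$ for every rigid set $Q$.

Under (C1), $\langle Au,u\rangle^{1/2}$ is an equivalent Hilbert norm on $L$. Hence $X$ is isomorphic to a Hilbert space, and $A_I$ is an isomorphism by the Lax–Milgram theorem. In particular, (C2) is meaningful. When both conditions hold, put
$$\ell^*:=\max\Big\{\max_{Q\text{ rigid}}\|A_Q^{-1}\|,\ \max_{Q\text{ flexible}}\frac1{\mu_Q}\Big\}. \tag{4.4}$$
All norms in (4.4) come from the original norm of $X$.

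**Proposition 4.3 (necessity).** *If $S$ is uniformly Lipschitz-like with modulus $\ell$, then* (C1) *and* (C2) *hold and $\ell^*\le\ell$.*

**Proof.** *Step 1: a coderivative inequality.* We claim that
$$\|u\|\le\ell\|A^*u+v\|\quad\text{whenever }v\in\mathcal D(u). \tag{4.5}$$
We may assume $u\neq0$. Take sequences as in (3.1), and put $p_k:=f(x_k)+x_k^*\to0$. Fix $\eta>0$. For large $k$, the mapping $f-A$ is $\eta$-Lipschitz near $x_k$, and (4.1) applies around $(p_k,x_k)$ with $d=d_k$.

Choose a unit functional $w$ with $\langle w,u_k\rangle=\|u_k\|$. For small $t>0$ there is $y_t\in S_{d_k}(p_k-tw)$ with $\|y_t-x_k\|\le\ell t$. Inserting the graph point $(y_t,\,p_k-tw-f(y_t))$ into (2.1) gives
$$t\|u_k\|+\langle A^*u_k+v_k,y_t-x_k\rangle\le\eta\ell t\|u_k\|+o(t).$$
Hence $(1-\eta\ell)\|u_k\|\le\ell\|A^*u_k+v_k\|$. Letting $k\to\infty$ and then $\eta\downarrow0$ proves (4.5).

*Step 2: flexible sets.* Let $Q$ be flexible and let $u\in L_Q$ be a unit vector. Choose a unit functional $w$ with $\langle w,u\rangle=1$, and put
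$$\gamma:=\max\{\langle Au,u\rangle,0\},\qquad v:=\gamma w-A^*u.$$
Then $\langle v,u\rangle\ge0$, so $v\in\mathcal D(u)$ by Proposition 3.1(b). Inequality (4.5) reads $1\le\ell\gamma$. Thus $\mu_Q\ge1/\ell$, and (C1) holds. In particular, $X$ is reflexive and $A_I$ is an isomorphism.

*Step 3: rigid sets.* Let $Q$ be rigid and $u\in L_Q$. Proposition 3.1(a) gives $L_Q^\perp\subset\mathcal D(u)$. Taking the infimum over $v\in L_Q^\perp$ in (4.5), we obtain
$$\|u\|\le\ell\,\|(A^*u)|_{L_Q}\|.$$
By reflexivity, this says that the adjoint of $A_Q$ is bounded below. So $A_Q$ is surjective. By Lemma 4.2 it is invertible, and the displayed inequality gives $\|A_Q^{-1}\|\le\ell$.

*Step 4: signs.* Let $Q$ and $Q\cup\{j\}$ be rigid, with $j\notin Q$. There is a nonzero $u\in L_Q$ with $-A^*u\in\bar a_j+L_Q^\perp$. If $\langle\bar a_j,u\rangle\ge0$, then Proposition 3.1(a) with $P=I_0(u)$ gives $-A^*u\in\mathcal D(u)$, contradicting (4.5). Hence, with $h:=A_Q^{-1}\bar a_j$,
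$$\langle\bar a_j,h\rangle=-\langle Ah,u\rangle=-\langle\bar a_j,u\rangle>0.$$
By (4.3), $\Delta_Q$ and $\Delta_{Q\cup\{j\}}$ have the same sign. Lemma 2.3(ii) joins every rigid set by such steps to one with kernel $L$, whose determinant is $1$. This proves (C2). △

For sufficiency we estimate differences of solutions, first for the reference generators.

**Lemma 4.4 (estimate on a rigid kernel).** *Assume* (C1) *and* (C2). *Let $Q$ be rigid, let $u\in L_Q$, and let*
$$v\in L_Q^\perp+\sum_{i\in I\setminus Q}\nu_i\bar a_i,\qquad\text{where }\ \nu_i\langle\bar a_i,u\rangle\ge0\ \text{ for all }i.$$
*Then $\|u\|\le\ell^*\|Au+v\|$.*

**Proof.** Apply Carathéodory's theorem for cones to the functionals $(\operatorname{sign}\nu_i)\bar a_i|_{L_Q}$. It allows us to assume, keeping the sign conditions, that the restrictions indexed by $R:=\{i\mid\nu_i\ne0\}$ are independent. Then $Q\cup P$ is rigid for every $P\subset R$. By (4.3) and (C2), all principal minors of $M:=(\langle\bar a_i,A_Q^{-1}\bar a_j\rangle)_{i,j\in R}$ are positive.

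For $q\in L_Q^*$, consider the following system in $(h,\lambda)\in L_Q\times\mathbb R^R$:
$$A_Qh+\sum_{i\in R}\lambda_i\bar a_i|_{L_Q}=q,\qquad 0\le\lambda_i\perp-\langle\bar a_i,h\rangle\ge0\quad(i\in R). \tag{4.6}$$
Eliminating $h$ gives a linear complementarity problem with matrix $M$. By Theorem 2.5(i), the solution $h(q)$ is unique and continuous in $q$.

If $P\subset R$ is the active set at $h(q)$, then $h(q)=A_{Q\cup P}^{-1}q$. So $h(\cdot)$ is a continuous selection of finitely many linear maps of norm at most $\ell^*$. It is piecewise affine along every segment, and hence $\ell^*$-Lipschitz.

Choose $h^1\in L_Q$ with $\langle\bar a_i,h^1\rangle=\min\{\langle\bar a_i,u\rangle,0\}$ for $i\in R$, and put
$$h^2:=h^1-u,\qquad\lambda_i^1:=\max\{\nu_i,0\},\qquad\lambda_i^2:=\max\{-\nu_i,0\}.$$
By the sign conditions, $(h^1,\lambda^1)$ and $(h^2,\lambda^2)$ solve (4.6) for two right-hand sides whose difference is $(Au+v)|_{L_Q}$. The estimate follows. △

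**Proposition 4.5 (estimate for all nearby systems).** *Assume* (C1) *and* (C2), *and let $\ell>\ell^*$. Then*
$$\|x-y\|\le\ell\|A(x-y)+x^*-y^*\|$$
*for all $d$ near $\bar d$ and all $(x,x^*),(y,y^*)\in\operatorname{gph}N_d$ in a fixed neighborhood of $(\bar x,\bar x^*)$.*

**Proof.** Suppose not. Then there are $d_k=(a^k,b^k)\to\bar d$ and points $(x_k,x_k^*)$, $(y_k,y_k^*)$ of $\operatorname{gph}N_{d_k}$, both converging to $(\bar x,\bar x^*)$, such that $s_k:=\|x_k-y_k\|>0$ and
$$\|Au_k+v_k\|<\frac1\ell,\qquad u_k:=\frac{x_k-y_k}{s_k},\quad v_k:=\frac{x_k^*-y_k^*}{s_k}. \tag{4.7}$$
In particular, $\{v_k\}$ is bounded. We pass to subsequences freely.

Write $x_k^*=\sum_{i\in I}\xi_i^ka_i^k$ and $y_k^*=\sum_{i\in I}\zeta_i^ka_i^k$, with nonnegative multipliers supported on the respective active sets. Feasibility of $x_k$ and $y_k$ gives
$$\xi_i^k\langle a_i^k,u_k\rangle\ge0\ge\zeta_i^k\langle a_i^k,u_k\rangle\quad(i\in I),\qquad\text{hence}\qquad\langle x_k^*,u_k\rangle\ge0\ge\langle y_k^*,u_k\rangle. \tag{4.8}$$
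Let $\alpha_i:=\lim_k\langle\bar a_i,u_k\rangle$ for $i\in I\cup\{0\}$, and put $Q:=\{i\in I\mid\alpha_i=0\}$. By (4.8), $\alpha_0=0$.

Set $\xi_0^k=\zeta_0^k:=1$. After division by their coordinate sums, $\xi^k$ and $\zeta^k$ converge to nonnegative vectors $\xi,\zeta\in\Lambda_I$ with coordinate sum $1$. We have $\xi_i\alpha_i\ge0$ for all $i$ and $\sum_i\xi_i\alpha_i=0$. Therefore $\xi\in\Lambda_Q$, and likewise $\zeta\in\Lambda_Q$. In particular, $Q$ is admissible.

The finite-rank map $u\mapsto(\langle\bar a_i,u\rangle)_{i\in I\cup\{0\}}$ has closed range and a bounded right inverse on that range. So there are $\tilde u_k\in L_Q$ with
$$\|\tilde u_k-u_k\|\to0,\qquad\langle\bar a_i,\tilde u_k\rangle=\alpha_i\ \text{ for all }i.$$

Suppose that $Q$ is flexible. Since $\langle v_k,u_k\rangle\ge0$ by (4.8), we get
$$1/\ell>\langle Au_k+v_k,u_k\rangle\ge\langle Au_k,u_k\rangle\ge\mu_Q-o(1).$$
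This contradicts $\ell>1/\mu_Q$.

Suppose that $Q$ is rigid. Then $\xi=\zeta$. Pick $j$ with $\xi_j>0$, so that $\xi_j^k$ and $\zeta_j^k$ are positive for large $k$. Interchanging the two graph points if necessary, assume that $\theta_k:=\zeta_j^k/\xi_j^k\le1$. Put
$$a_0^k:=-x_k^*,\qquad\nu^k:=(\theta_k\xi^k-\zeta^k)/s_k.$$
Then $\nu_j^k=0$, and
$$s_k\sum_{i\in I\cup\{0\}}\nu_i^ka_i^k=(1-\theta_k)x_k^*+\theta_kx_k^*-y_k^*=s_kv_k.$$
The sign conditions in (2.3) follow from (4.8), using $\theta_k\le1$ for $i=0$.

By Lemma 2.4 we may assume that $\nu^k\to\nu$. Hence $v_k\to v:=\sum_i\nu_i\bar a_i$ in norm, and $\nu_i\alpha_i\ge0$ for all $i$. Lemma 4.4 gives $\|\tilde u_k\|\le\ell^*\|A\tilde u_k+v\|$. Together with (4.7), this yields $1\le\ell^*/\ell$ in the limit, a contradiction. △

**Theorem 4.6 (characterization of uniform stability and its exact bound).** *Let $X$ be a real Banach space, let $f$ be strictly differentiable at $\bar x\in S_{\bar d}(0)$, and let the generators active at $\bar x$ be linearly dependent. The following are equivalent:*

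**(a)** *$S$ is uniformly Lipschitz-like.*

**(b)** *$S$ is uniformly Lipschitz-like, with neighborhoods such that $S_d(p)\cap V$ has at most one point for all $(d,p)\in W\times U$.*

**(c)** *Conditions* (C1) *and* (C2) *hold.*

*In this case $\operatorname{ulip}S=\ell^*$, as given by* (4.4). *If the Slater condition also holds, then $S_d(p)\cap V$ in* (b) *is a singleton for all $(d,p)$ near $(\bar d,0)$.*

**Proof.** Clearly (b) implies (a). Proposition 4.3 shows that (a) implies (c) and that $\operatorname{ulip}S\ge\ell^*$. Assume (c) and fix $\ell>\ell^*$. We prove (b) with modulus $\ell$.

*Uniqueness.* Apply Proposition 4.5 with a constant strictly between $\ell^*$ and $\ell$, and use strict differentiability of $f$. We obtain $r>0$ such that
$$\|x-y\|\le\ell\|p-q\|\quad\text{for }x\in S_d(p),\ y\in S_d(q), \tag{4.9}$$
provided that $\|d-\bar d\|$, $\|p\|$, $\|q\|$, $\|x-\bar x\|$ and $\|y-\bar x\|$ are all less than $r$.

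*Openness.* Give $X$ an equivalent Hilbert norm, with Riesz isomorphism $J\colon X\to X^*$. By the block triangular form associated with (4.2), we can write $A=G+F$, where $G$ is an isomorphism and $F$ has finite rank. In the Hilbert norms, $f-A$ has Lipschitz constant less than $1/\|G^{-1}\|$ on a small closed ball about $\bar x$. Composing with the projection onto that ball gives a mapping $g$ on $X$ with the same Lipschitz bound. Decrease $r$ so that $f(x)=Ax+g(x)$ whenever $\|x-\bar x\|<r$.

Fix $d$ with $\|d-\bar d\|<r$ and $\Theta(d)\ne\emptyset$. Let $\Pi$ be the Hilbert projection onto $\Theta(d)$, and consider Robinson's normal map
$$\Phi(z):=f(\Pi z)+J(z-\Pi z)\quad\text{on}\quad O:=\{z\mid\|\Pi z-\bar x\|<r,\ \|\Phi(z)\|<r\}.$$
The set $O$ is open, and $\Phi$ is injective on it by (4.9). Its image is
$$\Omega:=\{p\mid\|p\|<r,\ \text{some }x\in S_d(p)\text{ satisfies }\|x-\bar x\|<r\}.$$

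By the contraction principle, $H(z):=Gz+g(\Pi z)$ is a bi-Lipschitz map of $X$ onto $X^*$. On $O$ we have
$$\Phi(z)-H(z)=Fz+(J-A)(z-\Pi z).$$
This mapping is Lipschitz. Its range is finite-dimensional, because $J(z-\Pi z)\in\operatorname{span}\{a_1,\dots,a_m\}$. Theorem 2.5(ii), applied to $\Phi\circ H^{-1}$ on $H(O)$, shows that $\Omega$ is open.

*Continuation.* Choose $\rho>0$ with $(1+2\ell)\rho<r$. Let $\|p\|,\|p'\|<\rho$, and let $x\in S_d(p)$ satisfy $\|x-\bar x\|<\rho$. The set
$$T:=\{t\in[0,1]\mid p+t(p'-p)\in\Omega\}$$
is relatively open and contains $0$. By (4.9), the corresponding solutions depend on $t\in T$ in a Lipschitz manner and stay within $(1+2\ell)\rho$ of $\bar x$. Since $X$ is complete and $\operatorname{gph}N_d$ is closed, $T$ is closed. Hence $1\in T$, and (4.9) gives (4.1). For empty $\Theta(d)$ there is nothing to prove. This establishes (b) and $\operatorname{ulip}S\le\ell^*$.

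*Existence under the Slater condition.* Let $x_d$ be the Hilbert projection of $\bar z:=\bar x+J^{-1}\bar x^*$ onto $\Theta(d)$, so that $x_{\bar d}=\bar x$. For $d$ near $\bar d$ the Slater point lies in $\Theta(d)$, so $x_d$ stays bounded. Moving $\bar x$ and $x_d$ toward the Slater point by $O(\|d-\bar d\|)$ gives points of $\Theta(d)$ and $\Theta(\bar d)$, respectively. Testing the two projection inequalities at these points and adding, we get $\|x_d-\bar x\|^2=O(\|d-\bar d\|)$.

Thus $x_d\in S_d(p_d)$ with $x_d\to\bar x$ and $p_d:=f(x_d)+J(\bar z-x_d)\to0$. Now (4.1) gives a solution in $V$ for all $(d,p)$ near $(\bar d,0)$. △

## 5 Hilbert Structure and Strong Regularity

Our first consequence determines the spaces in which uniform stability can occur.

**Corollary 5.1 (dependence and uniform stability force Hilbert structure).** *Fix $\bar d$ and $(\bar x,\bar x^*)\in\operatorname{gph}N_{\bar d}$ with linearly dependent active generators. There is a mapping $f$, strictly differentiable at $\bar x$ with $f(\bar x)=-\bar x^*$, for which $S$ is uniformly Lipschitz-like if and only if $X$ is isomorphic to a Hilbert space. For every such $f$, if $L\ne\{0\}$, then*
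$$\|\nabla f(\bar x)\|\cdot\operatorname{ulip}S\ge d_{\rm BM}(L)^2,$$
*where $d_{\rm BM}(L)$ is the Banach–Mazur distance from $L$ to a Hilbert space.*

**Proof.** Under uniform stability, Theorem 4.6 gives $\operatorname{ulip}S\ge1/\mu_I$ with $\mu_I>0$. Moreover,
$$\mu_I\|u\|^2\le\langle Au,u\rangle\le\|A\|\,\|u\|^2\quad\text{for }u\in L.$$
Since $L$ has finite codimension, this proves necessity and the estimate. Conversely, let $J$ be the Riesz map of an equivalent Hilbert norm. Then $f(x):=J(x-\bar x)-\bar x^*$ satisfies (C1) and (C2). △

For instance, no such problem is uniformly stable on $\ell_s$ or $L^s(0,1)$ with $s\ne2$.

Recall that the reference problem is *strongly regular* [16] if the solution map of
$$p\in f(\bar x)+A(x-\bar x)+N_{\bar d}(x)$$
has a single-valued Lipschitz localization around $(0,\bar x)$. This conclusion does not need a common modulus.

**Theorem 5.2 (persistence of the Lipschitz-like property implies strong regularity).** *Let $X$ be reflexive, let $f$ be strictly differentiable at $\bar x\in S_{\bar d}(0)$, and let the active generators be linearly dependent. Suppose that $S_d$ is Lipschitz-like around $(p,\bar x)$ for all $(d,p)$ near $(\bar d,0)$ with $\bar x\in S_d(p)$, where the modulus and neighborhoods may depend on $(d,p)$. Then $\langle Au,u\rangle>0$ for all $0\ne u\in L$, and the reference problem is strongly regular.*

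**Proof.** Each pair $(u,v)$ in Proposition 3.1 is realized exactly at the point $\bar x$ for one nearby system. Step 1 of the proof of Proposition 4.3, applied to that system, gives (4.5) with a finite constant depending on the pair. By the last assertion of Proposition 3.1, one constant serves all of $L_Q\times L_Q^\perp$ for each admissible $Q$.

Step 2 now shows that $\langle Au,u\rangle>0$ on $L\setminus\{0\}$, so $A_I$ is injective. The argument of Step 3 and reflexivity show that $A_Q$ is surjective for every admissible $Q$. Hence $A_I$ is an isomorphism. Lemma 4.2 and Step 4 give $\Delta_Q>0$ for all rigid sets. By Lemma 2.3(i), the same holds for all admissible sets.

Consider the critical cone
$$K:=\{h\in X\mid\langle\bar x^*,h\rangle=0,\ \langle\bar a_i,h\rangle\le0\ (i\in I)\}.$$
The reduction lemma of [4], applied in the finite-dimensional space $X/L$, says that $\operatorname{gph}N_{\bar d}-(\bar x,\bar x^*)$ agrees with $\operatorname{gph}N(\cdot;K)$ near the origin. So it suffices to treat $p\in Ah+N(h;K)$. Writing $h=l+e$ according to (4.2) splits this inclusion into
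$$A_Il=p|_L,\qquad (p-Al)|_E\in(Ae)|_E+N(e;K\cap E), \tag{5.1}$$
where the last normal cone is taken in $E$.

A face of $K\cap E$ spans $E_Q$, where $Q\subset I$ indexes the generators vanishing on that face. This set contains the support of every multiplier for $\bar x^*$, so it is admissible. By Theorem 2.5(iii), system (5.1) has a unique solution, which is Lipschitz in $p$. △

The following examples separate the properties considered above.

**Example 5.3 (persistence without Hilbert structure).** Let $1<s<2$ and $1/s+1/s'=1$. On $X:=\ell_s\times\ell_{s'}$ define
$$\langle A(y,z),(y',z')\rangle:=\langle z,y'\rangle-\langle z',y\rangle+\sum_n2^{-n}(y_ny_n'+z_nz_n').$$
The operator $A$ is a compact perturbation of an isomorphism, and $\langle Au,u\rangle>0$ for $u\ne0$. Its compression to any closed subspace of finite codimension is therefore injective and Fredholm of index zero, hence invertible.

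Take $f=A$ and any nonempty polyhedron. Splitting as in (5.1) along the common kernel of all generators leaves a strongly monotone finite-dimensional problem. Thus $S_d$ is single-valued and Lipschitz for *every* $d$ with $\Theta(d)\ne\emptyset$. By Corollary 5.1, however, the family is not uniformly Lipschitz-like at any solution with dependent active generators.

**Example 5.4 (one inequality written twice).** In Euclidean $\mathbb R^3$, write the constraint $x_1\le0$ twice. Let $\bar x=0$ and
$$f(x):=(x_1-1,\ \varepsilon x_2+x_3,\ -x_2+\varepsilon x_3).$$
Perturbations of $b$ alone produce parallel half-spaces, and the exact local bound remains $(1+\varepsilon^2)^{-1/2}\le1$. The flexible set $I$ has $\mu_I=\varepsilon$. Hence $\operatorname{ulip}S=1/\varepsilon$ for $\varepsilon>0$, and uniform stability fails for $\varepsilon\le0$.

**Example 5.5 (uniform stability without monotonicity).** On the Hilbert space $\mathbb R^2\times\ell_2$, take the constraints $x_1\ge0$, $x_2\ge0$, $x_1+x_2\ge0$. Let $\bar x=0$ and
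$$f(x_1,x_2,z):=(x_1-3x_2,\ x_2,\ z).$$
Only $I$ is flexible, and $\mu_I=1$. Here $E=\mathbb R^2$. The form has determinant $1$ on $E$ and takes the values $1,1,5$ at $(1,0),(0,1),(1,-1)$. So Theorem 4.6 applies and gives $\operatorname{ulip}S=(3+\sqrt{13})/2$. Yet $\langle Au,u\rangle=-1$ for the critical direction $u=(1,1,0)$.

**Remark 5.6 (scope of the assumptions).**

**(i)** Linear dependence cannot be dropped. If no constraint is active and $f=A$ is linear, uniform stability just means that $A$ is surjective. The backward shift on $\ell_2$ then gives uniform stability without strong regularity. The operator of Example 5.3 gives it without Hilbert structure.

**(ii)** The homogeneous systems of [5] already show the whole effect. Let $\bar b=0$, $\bar x=0$ and $\dim L\ge2$. Then formula (3.3) and Theorem 4.6 remain true if only the generators are perturbed and $b$ stays zero.

To see this, modify the proof of Proposition 3.1. Choose $e\in L$ and $e^*\in X^*$ with $\langle v,e\rangle=0$ and $\langle e^*,e\rangle=1$. Work at the point $\varepsilon e$, and replace $\bar a_i$ by $\bar a_i-\varepsilon e^*$ for $i\notin B$. The active set is again $B$, so the same set $\mathcal D(u)$ is obtained. The proof of Proposition 4.3 is unchanged, and sufficiency passes to the smaller class of perturbations.

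**Remark 5.7 (comparison with known stability results).** If $A$ is symmetric, then (C1) and (C2) together are equivalent to coercivity of $A$ on $L_Q$ for every admissible $Q$. Indeed, for rigid $Q$, Lemma 2.3(ii) gives a complete flag in $E_Q$ to which Sylvester's criterion applies, and $E_Q$ is $A$-orthogonal to $L$.

In finite dimensions under the Slater condition, this is the strong second-order condition of Kojima [8] for dependent constraints. Local uniqueness under data perturbations in that setting belongs to the theory of [7, 8, 9], and we claim no priority for it. Determinant conditions go back to Robinson [17] and, for moving right-hand sides, to Lu and Robinson [10]. Theorem 4.6 starts from a set-valued property in an arbitrary Banach space, needs neither symmetry nor a constraint qualification, and gives the exact bound.

The results on moving sets by Mordukhovich and Nghia [12] and by Bednarczuk and Rutkowski [1] assume a Hilbert space. They concern local strong monotonicity and metric projections, respectively, so they do not cover Example 5.5. Corollary 5.1 shows that, for dependent generators and unrestricted small perturbations, the Hilbert assumption is necessary up to isomorphism.

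Ma and Sun [11] extended the equivalence of [4] to fixed $C^2$-cone reducible sets in finite dimensions. In infinite dimensions, Remark 5.6(i) shows that the question of [5, Remark 5.10] has a negative answer as stated. Theorem 5.2 gives a positive answer in reflexive spaces when the active generators are dependent and the Lipschitz-like property survives small errors in the data.
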